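# Learning Gaussians with Missing Values in Polynomial Time via Inflated EM

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a multivariate Gaussian to incomplete records is a basic step in data analysis. However, even when values are missing completely at random, the likelihood is nonconcave and can be unbounded, and existing guarantees for efficient estimators degrade polynomially with the condition number of the covariance. We show that this dependence can be removed. We analyze the EM algorithm with one change: its covariance update divides by $n-c$ instead of the sample size $n$, where $c$ is of order $d^2\log(nd)$ in dimension $d$. This algorithm converges globally to an accurate estimate for every nondegenerate Gaussian and every distribution of missingness patterns. The condition number enters only the running time, through its logarithm. A few rounds of weighted least squares then give total variation error $\varepsilon$ from $O(d^2/\varepsilon^2)+\tilde O(d^3/\varepsilon)$ records. The first term is necessary even for complete data.

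## 1 Introduction

Most large tables have empty cells. Survey respondents skip questions, patients receive different panels of tests, and sensors drop readings. A common remedy is to fit a multivariate Gaussian to the observed entries and use it for imputation and prediction [1, 2]. When there are many variables, however, typically no record is complete and no two records reveal the same variables. The model must be assembled from many different marginals, each seen once.

The standard tool is the EM algorithm [3]. It increases the likelihood at every step, but this likelihood can have several local maxima [4], and the general theory promises only a stationary point [5]. An alternative with finite-sample guarantees is to estimate each covariance entry from the records that contain both variables [6, 7, 8]. The resulting errors are additive, so they can swamp directions of small variance. These directions matter: a nearly exact linear relation among the variables is what allows a missing value to be imputed precisely. Converting additive bounds into a guarantee on the distribution costs a polynomial in the condition number.

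With complete data there is no such cost. The sample mean and covariance learn any Gaussian to total variation error $\varepsilon$ from $O(d^2/\varepsilon^2)$ records, which is optimal [9]. We ask whether an efficient estimator can also be free of the condition number when values are missing completely at random. To our knowledge, this was open even when each entry is erased independently with probability $1/2$.

We answer the question affirmatively for every distribution of missingness patterns. First, we show that adding a multiple of the log-determinant of the covariance to the log-likelihood removes all inaccurate stationary points. Second, we show that EM for this objective, which we call *inflated EM*, finds an accurate estimate in polynomially many iterations. Third, we refine this estimate to obtain expected total variation error

$$
O\left(\frac{d}{\sqrt n}+\frac{d^2\,(d\wedge\log\kappa)\log^2 n}{n}\right),
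$$

where $\kappa$ bounds the scale and conditioning of the parameters. The running time is polynomial in $n$, $d$ and $\log\kappa$.

**Related work.** For nested patterns, the maximum likelihood estimator has a closed form [10]. Balakrishnan et al. [11] prove local convergence of EM for regression with missing covariates. Kunstner et al. [12] give parametrization-invariant rates at which EM approaches stationarity. Our iteration count uses their type of argument, and the new ingredient is that approximate stationarity implies accuracy. Zwiernik et al. [13] study the nonconcave likelihood of linear covariance models through a region of concavity, which requires a nonsingular sample covariance. Hazan et al. [14] learn classifiers from incomplete low rank data, with bounds that depend on the conditioning of the observed submatrices. Recent work on Gaussian estimation under censoring or contamination [15, 16, 17] addresses missingness that depends on the values, which is a different difficulty.

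Determinant priors are standard in EM [2], and Chung et al. [18] use a log-determinant penalty to keep covariance estimates nondegenerate. Our refinement combines Anderson's weighted least squares iteration [19] with recursive preconditioning, as in private estimation [20], and with upper confidence bounds on variances as weights [21]. Its analysis uses a population version of the reweighting of Cohen et al. [22], constructed from a fixed point equation like Maronna's [23].

**Notation.** We write $a\wedge b=\min\{a,b\}$. The norms $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\star$ are the spectral (or Euclidean), Frobenius and nuclear norms, and $\preceq$ is the semidefinite order. For a symmetric matrix $A$, the principal submatrix on an index set $S$ is $A_S$. Scalar functions act on symmetric matrices through their eigenvalues. The derivative of $\Phi$ at $A$ in direction $\Delta$ is $\Phi'(A;\Delta)$. We set $D=d+1$ and $K=D(D+1)/2$. The letter $C$ denotes absolute constants, and $\tilde O$ hides logarithms of the quantities inside it.

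## 2 Gaussian estimation with inflated EM

We begin by stating the estimation problem. We then explain why the likelihood is informative on average yet unreliable in a sample, and describe the two stages of the estimator.

### 2.1 Problem formulation

Let $X_1,\dots,X_n$, with $n\ge2$, be i.i.d. from an unknown Gaussian on $\mathbb R^d$. Put $Z_i=(1,X_i)$, with coordinates indexed by $0,1,\dots,d$. A *pattern* is a subset of $\{0,\dots,d\}$ that contains $0$. Record $i$ consists of a pattern $S_i$ and the subvector $z_i=(Z_i)_{S_i}$.

**Assumption 1 (MCAR).** The patterns are i.i.d. from an arbitrary unknown distribution $\pi$ and are independent of $X_1,\dots,X_n$.

We identify $\mathcal N(\mu,\Sigma)$ with its moment matrix

$$
A=\begin{pmatrix}1&\mu^\top\\ \mu&\Sigma+\mu\mu^\top\end{pmatrix}\in\mathcal A:=\{A\succ0: A_{00}=1\},
$$

and denote the distribution by $P_A$. Its marginal on a pattern $S$ is $P_{A_S}$. For $z=(1,x)$,

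$$
\det A=\det\Sigma,\qquad z^\top A^{-1}z=1+(x-\mu)^\top\Sigma^{-1}(x-\mu). \tag{1}
$$

The true moment matrix is $M$.

**Assumption 2 (Finite Range).** We are given $\kappa\ge2$ such that $\kappa^{-1}I\preceq M\preceq\kappa I$.

For a Gaussian with parameters $(\mu,\Sigma)$, any $\kappa\ge(1+\|\mu\|)^2\max\{2,\|\Sigma\|,\|\Sigma^{-1}\|\}$ will do. One should think of $\log\kappa$ as a number of bits of precision, so $\kappa$ may be exponentially large in $d$.

Parameters that $\pi$ never reveals cannot be estimated. We therefore measure error by the total variation distance between the laws of a new record:

$$
\operatorname{dist}(A,M)=\mathbb E_{S\sim\pi}\operatorname{TV}(P_{A_S},P_{M_S}).
$$

This distance also controls imputation. Suppose that each entry is observed independently with probability $q$. Then $S\cup\{j\}$ has the law of $S$ conditioned on $j\in S$. Hence the fitted and true conditional laws of coordinate $j$, given the observed entries, are on average within $2\operatorname{dist}(A,M)/q$ in total variation. This holds however small the conditional variance is.

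### 2.2 Missing values and the likelihood

By (1), twice the log-likelihood is, up to an additive constant,

$$
\ell(A)=-\sum_{i=1}^n\left[\log\det A_{S_i}+z_i^\top A_{S_i}^{-1}z_i\right].
$$

We compare $A$ with the truth on a pattern $S$ through the matrix

$$
B_S(A)=M_S^{1/2}A_S^{-1}M_S^{1/2},
$$

which equals the identity exactly when $A_S=M_S$.

**Proposition 1.**

*(a) For every fixed $A\in\mathcal A$, we have $\mathbb E\,\ell'(A;M-A)=n\,\mathbb E_S\|B_S(A)-I\|_F^2$.*

*(b) If the pattern of some record is not contained in that of any other record, then $\sup_{\mathcal A}\ell=\infty$. When entries are erased independently with probability $1/2$, this happens with probability at least $1-n(3/4)^d$.*

Both facts are elementary. Part (a) says that, on average, the likelihood increases toward the truth from any inaccurate point. Part (b) shows that the sample likelihood can behave very differently until $n$ is exponential in $d$. A candidate can assign almost no variance to a direction along which a few records happen to be fitted exactly. The penalty introduced next is chosen to outweigh the pull of all such directions.

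### 2.3 Inflated EM and least squares refinement

**Inflated EM.** Let $c=\lceil1000D^2\log(nD)\rceil$, suppose that $n\ge2c$, and define

$$
\Phi(A)=\ell(A)+c\log\det A .
$$

The following algorithm is EM for this objective.

1. Set aside every coordinate that is observed in fewer than $c$ records. On the remaining coordinates, start from $\mu=0$ and $\Sigma=\kappa I$.
2. Given the current fit $A$, compute the next fit $A^+$ from
$$
\mu^+=\frac1n\sum_{i}\mathbb E_A[X_i\mid z_i],\qquad
\Sigma^+=\frac1{n-c}\sum_{i}\mathbb E_A\big[(X_i-\mu^+)(X_i-\mu^+)^\top\mid z_i\big].
$$
3. Stop as soon as $(1-\eta)A\preceq A^+\preceq(1+\eta)A$, where $\eta=c/(8n)$. Return $A$, with the coordinates that were set aside appended as independent $\mathcal N(0,\kappa)$ variables.

**Refinement.** This stage takes a matrix $W\succ0$, a number $r\ge2$ and $n$ fresh records. Let $J=2\lceil\log_2r\rceil$. Form $J$ folds of size $\lfloor n/(2J)\rfloor$ and a last fold of size $\lfloor n/2\rfloor$.

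Each pattern $S$ carries a weight matrix, initially $W^0(S)=W_S$. In round $j=1,\dots,J+1$, define

$$
T_{j,S}(A)=W^{j-1}(S)^{-1/2}A_S\,W^{j-1}(S)^{-1/2},\qquad Q_{j,S}=T_{j,S}^*T_{j,S}.
$$

These are linear maps on the $K$-dimensional space of symmetric matrices with the Frobenius inner product. Let $R$ be the positive definite operator with $\langle A,RA\rangle=\|W^{-1/2}AW^{-1/2}\|_F^2/D$. The objective of round $j$ is

$$
L_j(A)=\sum_{i\in\text{fold }j}\|T_{j,S_i}(A-Z_iZ_i^\top)\|_F^2+\langle A,RA\rangle,
$$

which involves only observed entries. Let $\tilde M^j$ be its minimizer over all symmetric matrices, and put

$$
G_j=R+\sum_{i\in\text{fold }j}Q_{j,S_i},\qquad h_j(S)=\operatorname{tr}(G_j^{-1}Q_{j,S}).
$$

For $j\le J$, we update

$$
W^j(S)=\tilde M^j_S+\tfrac14W^{j-1}(S)
$$

if this matrix is $\succeq\kappa^{-1}I$ and $h_j(S)\le\tau:=(80\log n)^{-2}$. Otherwise $W^j(S)=W^{j-1}(S)$. Weights are defined for all patterns but computed only for those in the data.

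The output is any point of the convex set

$$
\mathcal C=\{A:A_{00}=1,\ (2\kappa)^{-1}I\preceq A\preceq2\kappa I\}
$$

at which $L_{J+1}$ is within $1$ of its minimum over $\mathcal C$.

## 3 Theoretical guarantee

We first describe the landscape of $\Phi$, and then derive guarantees for the two stages and their combination. Assumptions 1 and 2 hold throughout. Appendix A contains all proofs.

Let $\psi(x)=(x-1)^2/(1+x)$, and define

$$
\Psi(A)=\sum_{i=1}^n\operatorname{tr}\psi\big(B_{S_i}(A)\big),\qquad t(A)=\operatorname{tr}(A^{-1}M).
$$

Here $\Psi$ is the relative error on the observed patterns. Since $M\preceq t(A)A$, the quantity $t$ bounds the factor by which $A$ understates $M$ in any direction.

**Theorem 1.** *Fix any patterns $S_1,\dots,S_n$ and any $c\ge1000D^2\log(nD)$. With probability at least $1-2/n$, simultaneously for all $A\in\mathcal A$,*

$$
\Phi'(A;M-A)\ \ge\ \tfrac12\Psi(A)+\tfrac c2\,t(A)-cD. \tag{2}
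$$

**Corollary 1.** *With probability at least $1-3/n$, every stationary point $A$ of $\Phi$ on $\mathcal A$ satisfies $\operatorname{dist}(A,M)\le15\sqrt{cD/n}$.*

Inequality (2) is a uniform version of Proposition 1(a). It covers the whole parameter space and does not involve $\kappa$. The proof shows that overfitting lowers the derivative of $\ell$ below $\Psi/2$ by at most about $D^2\log(nD)\,t(A)$. The derivative of the penalty is $c\,(t(A)-D)$, which absorbs this loss.

The two stages are linked by the following notion.

**Definition 1.** A matrix $W$ is an *$(r,\beta)$-envelope* if $M\preceq W$, and $W_S\preceq rM_S$ with probability at least $1-\beta$ over $S\sim\pi$.

**Theorem 2.** *Let $n\ge2c$. With probability at least $1-3/n$, inflated EM is well defined and stops within $Cn^2D\log(D\kappa)/c^2$ iterations. On the same event, its output $\hat A$ satisfies*

$$
\operatorname{dist}(\hat A,M)\le15\sqrt{cD/n},
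$$

*and $5D\hat A$ is a $(10D,\ 125cD/n)$-envelope.*

Each iteration takes $O(nD^3)$ arithmetic operations. Thus inflated EM alone learns the Gaussian from $\tilde O(d^3/\varepsilon^2)$ records. The proof uses the starting point only to count iterations, so the accuracy guarantee holds from any initialization.

**Theorem 3.** *Given an $(r,\beta)$-envelope $W$ and $n$ records independent of it, the output $\hat M$ of the refinement satisfies*

$$
\mathbb E\operatorname{dist}(\hat M,M)\le\beta+C\left(\frac D{\sqrt n}+\frac{D^2\log r\,\log^2n}{n}\right).
$$

The matrix $\kappa I$ is always a $(\kappa^2,0)$-envelope, while Theorem 2 supplies an envelope whose quality does not depend on $\kappa$. Using the better of the two gives our main result.

**Theorem 4.** *There is an estimator that uses $\operatorname{poly}(n,d,\log\kappa)$ real arithmetic operations and returns a Gaussian $\hat M\in\mathcal A$ such that, for every $\pi$,*

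$$
\mathbb E\operatorname{dist}(\hat M,M)\le C\left(\frac d{\sqrt n}+\frac{d^2\,(d\wedge\log\kappa)\log^2n}{n}\right). \tag{3}
$$

*In particular, $O(d^2/\varepsilon^2)+\tilde O(d^3/\varepsilon)$ records give expected error at most $\varepsilon$, whatever the value of $\kappa$.*

With no missing values, the minimax expected total variation error is of order $1\wedge(d/\sqrt n)$ [9]. The first term of (3) therefore cannot be improved in the worst case over $\pi$, and it dominates for every $\kappa$ once $n\ge d^4\log^4n$. If $\kappa$ is polynomial in $d/\varepsilon$, the sample size is $\tilde O(d^2/\varepsilon^2)$ for every $\varepsilon\in(0,1)$. No lower bound is needed on the probability of observing any variable or pair of variables.

## 4 Conclusion

We have shown that Gaussians can be learned in polynomial time from data missing completely at random, with a sample size that depends on neither the conditioning nor the pattern distribution. Changing the divisor in EM is enough for global convergence to an accurate estimate, and a least squares refinement attains the complete-data rate in the leading term. We do not know whether efficient estimators can avoid the factor $d\wedge\log\kappa$ in the lower-order term of (3). Our study is theoretical, and the constant in $c$ was chosen to simplify the proof.

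## References

[1] R. Little and D. Rubin. *Statistical Analysis with Missing Data*. Wiley, 2002.

[2] J. Schafer. *Analysis of Incomplete Multivariate Data*. Chapman & Hall, 1997.

[3] A. Dempster, N. Laird and D. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *JRSS B*, 1977.

[4] G. Murray. Contribution to the discussion of [3]. *JRSS B*, 1977.

[5] C. F. J. Wu. On the convergence properties of the EM algorithm. *Annals of Statistics*, 1983.

[6] P.-L. Loh and M. Wainwright. High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. *Annals of Statistics*, 2012.

[7] K. Lounici. High-dimensional covariance matrix estimation with missing observations. *Bernoulli*, 2014.

[8] T. Cai and A. Zhang. Minimax rate-optimal estimation of high-dimensional covariance matrices with incomplete data. *Journal of Multivariate Analysis*, 2016.

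[9] L. Devroye, A. Mehrabian and T. Reddad. The minimax learning rates of normal and Ising undirected graphical models. *Electronic Journal of Statistics*, 2020.

[10] T. W. Anderson. Maximum likelihood estimates for a multivariate normal distribution when some observations are missing. *JASA*, 1957.

[11] S. Balakrishnan, M. Wainwright and B. Yu. Statistical guarantees for the EM algorithm: from population to sample-based analysis. *Annals of Statistics*, 2017.

[12] F. Kunstner, R. Kumar and M. Schmidt. Homeomorphic-invariance of EM: non-asymptotic convergence in KL divergence for exponential families via mirror descent. *AISTATS*, 2021.

[13] P. Zwiernik, C. Uhler and D. Richards. Maximum likelihood estimation for linear Gaussian covariance models. *JRSS B*, 2017.

[14] E. Hazan, R. Livni and Y. Mansour. Classification with low rank and missing data. *ICML*, 2015.

[15] A. Bhattacharyya, C. Daskalakis, T. Gouleakis and Y. Wang. Learning high-dimensional Gaussians from censored data. *AISTATS*, 2025.

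[16] K. Verchand, A. Pensia, S. Haque and R. Kuditipudi. High-dimensional estimation with missing data: statistical and computational limits. arXiv:2603.16712, 2026.

[17] I. Diakonikolas, D. Kane and T. Pittas. High-dimensional Gaussian mean estimation under realizable contamination. arXiv:2603.16798, 2026.

[18] Y. Chung, A. Gelman, S. Rabe-Hesketh, J. Liu and V. Dorie. Weakly informative prior for point estimation of covariance matrices in hierarchical models. *Journal of Educational and Behavioral Statistics*, 2015.

[19] T. W. Anderson. Asymptotically efficient estimation of covariance matrices with linear structure. *Annals of Statistics*, 1973.

[20] G. Kamath, J. Li, V. Singhal and J. Ullman. Privately learning high-dimensional distributions. *COLT*, 2019.

[21] D. Zhou, Q. Gu and C. Szepesvári. Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*, 2021.

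[22] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[23] R. Maronna. Robust M-estimators of multivariate location and scatter. *Annals of Statistics*, 1976.

[24] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 1968.

[25] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[26] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[27] J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 2012.

## A Proofs

Put $g_i=M_{S_i}^{-1/2}z_i$, and stack these vectors into $g\in\mathbb R^N$, where $N=\sum_i|S_i|\le nD$. Let $B=B(A)$ be the block-diagonal matrix with blocks $B_{S_i}(A)$. Differentiating $\ell$ gives

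$$
\ell'(A;M-A)=g^\top(B^2-B)g-\operatorname{tr}(B-I). \tag{4}
$$

### A.1 Missing values and the likelihood

*Proof of Proposition 1.* (a) Since $\mathbb E[g_ig_i^\top\mid S_i]=I$, the conditional mean of (4) given the patterns is $\operatorname{tr}\big((B-I)^2\big)$.

(b) Suppose that $S_1$ is contained in no other pattern. Let $v\in\mathbb R^d$ be a unit vector that is constant on $S_1\setminus\{0\}$ and zero elsewhere. Choose $\mu$ to agree with the first record, and let $\Sigma=I-(1-\epsilon)vv^\top$. As $\epsilon\to0$, the density of the first record grows like $\epsilon^{-1/2}$.

Every other pattern misses a coordinate in the support of $v$. Its covariance therefore has eigenvalues in $[1/d,1]$, and its density stays bounded away from zero. Under independent erasures, $\mathbb P(S_1\subseteq S_i)=(3/4)^d$ for $i\ne1$, and a union bound gives the last claim. ∎

### A.2 Proof of Theorem 1

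*Proof of Theorem 1.* Write $t=t(A)$ and $\Psi=\Psi(A)$. From $M\preceq tA$ we obtain $M_{S_i}\preceq tA_{S_i}$ for every $i$, so $0\prec B\preceq tI$. Comparing $(0,0)$ entries gives $t\ge1$.

**Step 1: truncation.** Let $f(x)=2x(x-1)/(1+x)$. For $0<x\le t$,

$$
x^2-x-f(x)=x\psi(x)\ge0,\qquad f(x)-(x-1)=\psi(x),
$$

$$
|f(x)|\le2t,\qquad f(x)^2\le4(1+x)\psi(x)\le8t\,\psi(x).
$$

Define $F(A)=f(B)/(2t)$ and $Y(F)=g^\top Fg-\operatorname{tr}F$. Together with (4), these relations give

$$
\ell'(A;M-A)\ge\Psi+2t\,Y(F(A)),\qquad \|F(A)\|\le1,\qquad \|F(A)\|_F^2\le\frac{2\Psi}t. \tag{5}
$$

**Step 2: a net whose size does not depend on $\kappa$.** The matrix $H_i=M_{S_i}^{-1/2}A_{S_i}M_{S_i}^{-1/2}$ is linear in $A$, and block $i$ of $F(A)$ equals

$$
\frac{(I-H_i)H_i^{-1}(I+H_i)^{-1}}{t}
=\frac{(I-H_i)\operatorname{adj}(H_i)\operatorname{adj}(I+H_i)\,\det A}{\det H_i\,\det(I+H_i)\,\operatorname{tr}(\operatorname{adj}(A)M)} .
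$$

The blocks have at most $nD^2$ entries in total. Each entry lies in $[-1,1]$ and is a ratio of polynomials of degree at most $3D$, with positive denominator.

Apply Lemma 2 with $k=4nD^2$. We obtain a set of at most $(792n^2D^5)^K$ matrices $F(A')$ that approximates every $F(A)$ entrywise within $1/k$. This set does not depend on $g$.

**Step 3: concentration.** Put

$$
u=\log n+K\log(792n^2D^5).
$$

Since $nD\ge4$ and $K\le3D^2/4$, we have $u\le10K\log(nD)\le7.5D^2\log(nD)$.

Apply Lemma 1 with $s=1/32$ to every matrix $F'$ in the net. Apply it also to $-I$, with $s=1/4$ and $\log n$ in place of $u$. With probability at least $1-2/n$,

$$
Y(F')\ge-\tfrac1{16}\|F'\|_F^2-32u\ \text{ for all such }F',\qquad \|g\|^2\le\tfrac32N+4\log n\le4nD. \tag{6}
$$

Given $A$, let $F'$ approximate $F=F(A)$. Then $\|F-F'\|\le D/k$, $\|F-F'\|_F\le1$ and $|\operatorname{tr}(F-F')|\le1$. On the event (6), it follows that $|Y(F)-Y(F')|\le2$ and $\|F'\|_F^2\le2\|F\|_F^2+2$. Hence

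$$
Y(F)\ge-\tfrac18\|F\|_F^2-32u-3 .
$$

Substituting into (5) gives

$$
\ell'(A;M-A)\ge\tfrac12\Psi-(64u+6)t\ge\tfrac12\Psi-\tfrac c2t .
$$

The derivative of $c\log\det A$ in direction $M-A$ is $c(t-D)$. Adding it proves (2). ∎

*Proof of Corollary 1.* The direction $M-A$ is tangent to $\mathcal A$, so (2) gives $\Psi(A)\le2cD$ at a stationary point. Lemma 4 completes the proof. ∎

**Lemma 1 (Quadratic Forms).** *Fix the patterns, and let $F$ be symmetric and block-diagonal with the same block sizes as $B$. Then $Y(F)$ has mean zero and variance at most $2\|F\|_F^2$. If $\|F\|\le1$, $0<s\le1/4$ and $u>0$, then*

$$
\mathbb P\big(Y(F)\le-2s\|F\|_F^2-u/s\big)\le e^{-u}.
$$

*Proof.* We can write $z_i=V_i(1,\gamma_i)$, where $\gamma_i$ is standard Gaussian and $V_i$ is a square matrix with $V_iV_i^\top=M_{S_i}$. Thus $g_i$ is an orthogonal transformation of $(1,\gamma_i)$. Diagonalizing the Gaussian part of each block gives

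$$
Y(F)=\sum_a\big[\lambda_a(\xi_a^2-1)+2b_a\xi_a\big],
$$

where the $\xi_a$ are independent standard Gaussians, $|\lambda_a|\le\|F\|$, and $\sum_a(\lambda_a^2+2b_a^2)\le\|F\|_F^2$. This proves the claims about the mean and variance.

When $|s\lambda|\le1/4$,

$$
\log\mathbb E e^{-s[\lambda(\xi^2-1)+2b\xi]}
=s\lambda-\tfrac12\log(1+2s\lambda)+\frac{2s^2b^2}{1+2s\lambda}
\le2s^2(\lambda^2+2b^2).
$$

Here we used $y-\log(1+y)\le y^2$ for $|y|\le1/2$. Markov's inequality gives the tail bound. ∎

**Lemma 2 (Covering Rational Functions).** *Let $\Omega\subseteq\mathbb R^K$. Let $p_1/q_1,\dots,p_m/q_m$ map $\Omega$ to $[-1,1]$, where $p_j,q_j$ are polynomials of degree at most $\nu\ge1$ and $q_j>0$ on $\Omega$. For every integer $k\ge1$, there is $\Omega_0\subseteq\Omega$ with $|\Omega_0|\le(66\nu mk)^K$ such that every point of $\Omega$ has a representative in $\Omega_0$ at which each function differs by at most $1/k$.*

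*Proof.* Warren's bound [24], in the form given in [25], states that $m'\ge K$ real polynomials of degree at most $\nu$ in $K$ variables realize at most $(8e\nu m'/K)^K$ sign vectors in $\{-1,0,1\}^{m'}$. Apply it to the at most $3mk$ polynomials $kp_j-lq_j$, for integers $|l|\le k$, repeating some if there are fewer than $K$. Choose one point of $\Omega$ for each sign vector realized on $\Omega$. ∎

**Lemma 3 (Distances).** *For $A,A'\in\mathcal A$, let $\gamma_a$ be the eigenvalues of $A^{-1/2}(A'-A)A^{-1/2}$, and let $s^2=\sum_a\gamma_a^2$. Then*

$$
\operatorname{KL}(P_{A'}\|P_A)=\tfrac12\sum_a\big(\gamma_a-\log(1+\gamma_a)\big),\qquad
\operatorname{TV}(P_{A'},P_A)\le\frac{3s}{\sqrt{1+s^2}} .
$$

*Proof.* By (1), twice the divergence is $\operatorname{tr}(A^{-1}A')-D-\log\det(A^{-1}A')$. If $s\le1/2$, the divergence is at most $s^2/2$, and Pinsker's inequality gives $\operatorname{TV}\le s/2$. If $s>1/2$, the claimed bound exceeds one. ∎

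**Lemma 4 (Unseen Patterns).** *Let $s_S(A)=\|B_S(A)-I\|_F$ and $\rho_S=s_S^2/(1+s_S^2)$. Then $\sum_i\rho_{S_i}(A)\le3\Psi(A)$. Moreover, with probability at least $1-1/n$, every $A\in\mathcal A$ with $\sum_i\rho_{S_i}(A)\le10cD$ satisfies*

$$
\mathbb E_S\,\rho_S(A)\le25cD/n,\qquad \operatorname{dist}(A,M)\le15\sqrt{cD/n}.
$$

*Proof.* The first claim follows from $\rho_S\le1\wedge s_S^2$ and $1\wedge(x-1)^2\le3\psi(x)$.

Since $s_S^2=\operatorname{tr}\big((A_S^{-1}M_S-I)^2\big)$, each of the $2^d$ functions $\rho_S$ is a ratio of polynomials of degree at most $2D$, with positive denominator. Lemma 2 with $k=n$ gives a deterministic net $\Omega_0$ with

$$
u:=\log(n|\Omega_0|)\le\log n+K\log(132D\,2^dn)\le cD .
$$

For $y\in[0,1]$ we have $e^{-y}\le1-y/2$, so $\mathbb Ee^{-\rho_S}\le e^{-\mathbb E\rho_S/2}$. By Markov's inequality and a union bound, with probability at least $1-1/n$, every net point satisfies $n\mathbb E_S\rho_S\le2\sum_i\rho_{S_i}+2u$. Passing from the net to a general $A$ adds at most $3$ to the right side. This proves the bound on $\mathbb E_S\rho_S$.

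Finally, Lemma 3 gives $\operatorname{TV}(P_{A_S},P_{M_S})\le3\sqrt{\rho_S(A)}$, and Jensen's inequality bounds the distance. ∎

### A.3 Proof of Theorem 2

*Proof of Theorem 2.* First suppose that no coordinate is set aside, and work on the event (6), where (2) holds. By Lemma 6, $\Phi\le nD\log(2D\kappa)$. Lemma 5 then shows that every iterate is well defined.

At the starting point, $\sum_i\|z_i\|^2\le\kappa\|g\|^2\le4nD\kappa$ gives $\Phi\ge-nD(\log\kappa+5)$. By Lemma 5, each iteration that does not stop raises $\Phi$ by at least $c^2/(512n)$. The bound on the number of iterations follows.

When the algorithm stops, Lemma 5 and (2) give

$$
\tfrac12\Psi+\tfrac c2t-cD\le\tfrac c4(t+D).
$$

Therefore $t\le5D$ and $\Psi\le5cD/2$.

In general, the set of retained coordinates depends only on the patterns. Condition on the patterns and apply the preceding argument to the corresponding principal submatrix of $M$, of size $D'\le D$. If $D'=1$, there is nothing to estimate and the same bounds hold trivially.

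The output $\hat A$ is block-diagonal, with block $\kappa I$ on the coordinates set aside. Since $M_{jj}\le\kappa$,

$$
t(\hat A)\le5D'+(D-D')\le5D,
$$

so $M\preceq5D\hat A$. At most $cd$ records contain a coordinate that was set aside. Hence

$$
\sum_i\rho_{S_i}(\hat A)\le\tfrac{15}2cD+cd\le10cD.
$$

Lemma 4 now gives the bound on $\operatorname{dist}(\hat A,M)$. It also gives

$$
\mathbb P_S\big(s_S(\hat A)>\tfrac12\big)=\mathbb P_S\big(\rho_S(\hat A)>\tfrac15\big)\le125cD/n .
$$

If $s_S(\hat A)\le1/2$, then $B_S(\hat A)\succeq I/2$, which means $\hat A_S\preceq2M_S$. This proves the envelope property. ∎

**Lemma 5 (One Iteration).** *Suppose that $n\ge2c$ and that $\Phi$ is bounded above. For every $A\in\mathcal A$, the update $A^+$ belongs to $\mathcal A$. If the stopping rule fails at $A$, then $\Phi(A^+)-\Phi(A)\ge c^2/(512n)$. If it holds, then $\Phi'(A;M-A)\le c\,(t(A)+D)/4$.*

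*Proof.* Let $\bar A=n^{-1}\sum_i\mathbb E_A[Z_iZ_i^\top\mid z_i]$, and define the EM surrogate

$$
U(A')=-(n-c)\log\det A'-n\operatorname{tr}(A'^{-1}\bar A).
$$

By Jensen's inequality, as in [3], $\Phi(A')-\Phi(A)\ge U(A')-U(A)$ for all $A'\in\mathcal A$. In particular, $\Phi$ and $U$ have the same derivatives at $A$ along $\mathcal A$. In terms of the mean and covariance of $A'$,

$$
U(A')=-(n-c)\big[\log\det\Sigma'+\operatorname{tr}(\Sigma'^{-1}\Sigma^+)\big]-n(\mu'-\mu^+)^\top\Sigma'^{-1}(\mu'-\mu^+)-n .
$$

If $\Sigma^+$ were singular, taking $\mu'=\mu^+$ and $\Sigma'=\Sigma^++\epsilon I$ would make $U$, and hence $\Phi$, unbounded as $\epsilon\to0$. So $A^+\in\mathcal A$.

Let $\Gamma=A^{-1/2}(A^+-A)A^{-1/2}$, with eigenvalues $\gamma_a$. The stopping rule says that $\|\Gamma\|\le\eta$, and $\eta\le1/16$. The last display and Lemma 3 give

$$
U(A^+)-U(A)\ge2(n-c)\operatorname{KL}(P_{A^+}\|P_A)=(n-c)\sum_a\big(\gamma_a-\log(1+\gamma_a)\big).
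$$

If $\|\Gamma\|>\eta$, the right side is at least $(n/2)\eta^2/4=c^2/(512n)$.

Now suppose that $\|\Gamma\|\le\eta$. Let $e_0$ be the coordinate vector of index $0$, and put

$$
E=A^{-1/2}(M-A)A^{-1/2},\qquad v=A^{1/2}e_0,\qquad w=(1,\mu^+)=A^+e_0 .
$$

Then $\|v\|=1$, $v^\top Ev=0$, $\|E\|_\star\le t(A)+D$ and $A^{-1/2}w=(I+\Gamma)v$. By the definition of the update, $n\bar A=(n-c)A^++c\,ww^\top$. Therefore

$$
\begin{aligned}
U'(A;M-A)&=(n-c)\operatorname{tr}(E\Gamma)+c\,v^\top(I+\Gamma)E(I+\Gamma)v\\
&\le(n-c+3c)\,\eta\,\|E\|_\star\\
&\le\tfrac c4\,(t(A)+D). \qquad∎
\end{aligned}
$$

**Lemma 6 (Bounded Objective).** *If (2) holds on $\mathcal A$ and every index lies in at least $c$ patterns, then $\Phi\le nD\log(2D\kappa)$ on $\mathcal A$.*

*Proof.* Along the segment from any $A$ to $M$, inequality (2) shows that $\Phi$ increases as long as $t>2D$. Since $t(M)=D$, it suffices to consider $A$ with $t(A)\le2D$. For such $A$, the matrix $V=2D\kappa A$ satisfies $V\succeq\kappa M\succeq I$.

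Consider a centered Gaussian vector with covariance $V$. Let $v_j\ge1$ be the conditional variance of its coordinate $j$ given coordinates $0,\dots,j-1$. Conditioning on fewer coordinates cannot reduce this variance, so the chain rule gives $\log\det V_S\ge\sum_{j\in S}\log v_j$. Summing over records, as in the proof of Shearer's inequality, gives

$$
\sum_i\log\det V_{S_i}\ge c\sum_j\log v_j=c\log\det V .
$$

Dropping the nonpositive quadratic terms of $\Phi$, we conclude that $\Phi(A)\le(N-cD)\log(2D\kappa)$. ∎

### A.4 Proof of Theorem 3

*Proof of Theorem 3.* We may assume that $n\ge C'D^2J\log^2n$ for a large absolute constant $C'$, since otherwise any output satisfies the bound. Let $m=\lfloor n/(2J)\rfloor$ and $m'=\lfloor n/2\rfloor$. Draw an independent test pattern $S\sim\pi$.

**Step 1: the weights remain upper bounds.** Consider the at most $n+1$ training and test patterns. Call round $j\le J$ *accurate* if every such pattern $S'$ with $h_j(S')\le\tau$ satisfies

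$$
\|T_{j,S'}(\tilde M^j-M)\|_F\le1/4 .
$$

In an accurate round, each of these patterns with $h_j(S')\le\tau$ is updated, and

$$
M_{S'}\preceq W^j(S')\preceq M_{S'}+\tfrac12W^{j-1}(S'). \tag{7}
$$

The other weights are unchanged. Thus, if all rounds before $j$ are accurate, then $M_{S_i}\preceq W^{j-1}(S_i)$ for every training record.

Condition on all patterns and on the values in the folds before $j$, and suppose that the earlier rounds are accurate. Apply Lemma 7 with $p=4\log n$, so that $5p\sqrt\tau=1/4$. Round $j$ is inaccurate with conditional probability at most $(n+1)n^{-4}$. Hence all $J$ rounds are accurate with probability at least $1-1/n$.

**Step 2: most patterns are updated often.** Now condition only on the folds before $j$. The operators $Q_{j,S_i}$ in fold $j$ and the operator $Q_{j,S}$ are then i.i.d. Apply Lemma 8 with $b=16\log(Kn)/m\le1$. With probability at least $1-1/n$,

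$$
\mathbb E_S[\omega\,h_j(S)]=\operatorname{tr}\big(G_j^{-1}\mathbb E_S[\omega Q_{j,S}]\big)\le2K/m .
$$

Since $\mathbf 1\{h_j(S)>\tau\}\le(1-\omega)+\omega h_j(S)/\tau$, we obtain

$$
\mathbb P(h_j(S)>\tau)\le\frac1n+bK+\frac{2K}{m\tau}\le\frac{CK\log^2n}{m}.
$$

By Markov's inequality, the probability that $h_j(S)>\tau$ in more than $J/2$ rounds is at most twice this bound.

Suppose that this does not happen, that all rounds are accurate, and that $W_S\preceq rM_S$. Iterating (7) gives $W^J(S)\preceq2M_S+2^{-J/2}W_S\preceq3M_S$. Therefore

$$
\mathbb P\big(W^J(S)\not\preceq3M_S\big)\le\beta+\frac{CKJ\log^2n}{n}. \tag{8}
$$

**Step 3: the last round.** Drop the index $J+1$, and write $\|\Delta\|_G^2=\langle\Delta,G\Delta\rangle$. Up to an additive constant, $L(A)=\|A-\tilde M\|_G^2$. Since $M\in\mathcal C$, we have $\|\hat M-M\|_G\le2\|\tilde M-M\|_G+1$.

Let $\mathcal E_1$ be the event that $M_{S_i}\preceq W^J(S_i)$ throughout the last fold. Step 1 gives $\mathbb P(\mathcal E_1^c)\le1/n$, and Lemma 7 gives

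$$
\mathbb E\big[\mathbf 1_{\mathcal E_1}\|\hat M-M\|_G\big]\le2\sqrt{2K}+3. \tag{9}
$$

Conditionally on the first $J$ folds, apply Lemma 8 to the last fold with $b'=16\log(Kn)/m'$. Let $\mathcal E_2$ be the event in its conclusion, so that $\mathbb P(\mathcal E_2^c)\le1/n$. On $\mathcal E_2$, the Cauchy–Schwarz inequality gives

$$
\mathbb E_S\big[\omega\|T_S(\hat M-M)\|_F\big]\le\sqrt{2/m'}\,\|\hat M-M\|_G. \tag{10}
$$

If $W^J(S)\preceq3M_S$, then $\|M_S^{-1/2}(\hat M_S-M_S)M_S^{-1/2}\|_F\le3\|T_S(\hat M-M)\|_F$. By Lemma 3,

$$
\operatorname{TV}(P_{\hat M_S},P_{M_S})\le\mathbf 1\{W^J(S)\not\preceq3M_S\}+(1-\omega)+9\,\omega\|T_S(\hat M-M)\|_F .
$$

Use this bound on $\mathcal E_1\cap\mathcal E_2$, and the bound $1$ elsewhere. Combining (8), (9) and (10) gives

$$
\mathbb E\operatorname{dist}(\hat M,M)\le\frac2n+\beta+\frac{CKJ\log^2n}{n}+b'K+9\sqrt{\frac2{m'}}\,\big(2\sqrt{2K}+3\big),
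$$

which is the claimed bound. ∎

**Lemma 7 (Least Squares Error).** *Condition on all patterns and on the values in the folds before $j$. Suppose that $M\preceq W$ and that $M_{S_i}\preceq W^{j-1}(S_i)$ throughout fold $j$. Then $\mathbb E\|\tilde M^j-M\|_{G_j}\le\sqrt{2K}+1$. Moreover, for every pattern $S$ and every $p\ge2$,*

$$
\mathbb P\Big(\|T_{j,S}(\tilde M^j-M)\|_F>5p\sqrt{h_j(S)}\Big)\le e^{-p}.
$$

*Proof.* Drop the index $j$. The normal equations give

$$
\tilde M-M=G^{-1}(\zeta-RM),\qquad \zeta=\sum_iQ_{S_i}(Z_iZ_i^\top-M).
$$

Since $R\preceq G$ and $M\preceq W$, we have $\|G^{-1/2}RM\|_F^2\le\langle M,RM\rangle\le1$.

Let $V_i=W^{j-1}(S_i)^{-1/2}M_{S_i}^{1/2}$, so that $\|V_i\|\le1$. For any symmetric $\Delta$,

$$
\langle\Delta,\zeta\rangle=\sum_i(g_i^\top F_ig_i-\operatorname{tr}F_i),\qquad F_i=V_i^\top T_{S_i}(\Delta)V_i .
$$

By Lemma 1, $\zeta$ has mean zero and covariance operator at most $2\sum_iQ_{S_i}\preceq2G$. Thus $\mathbb E\|G^{-1/2}\zeta\|_F^2\le2K$, which proves the first claim.

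The map $T_SG^{-1/2}$ has squared Hilbert–Schmidt norm $h(S)$. Hence

$$
\|T_SG^{-1}RM\|_F\le\sqrt{h(S)},\qquad \mathbb E\|T_SG^{-1}\zeta\|_F^2\le2h(S).
$$

Each entry of $T_SG^{-1}\zeta$ is a polynomial of degree at most two in Gaussian variables. By hypercontractivity [26, Theorem 5.10], the $L^p$ norm of such a polynomial is at most $p-1$ times its $L^2$ norm. Minkowski's inequality in $L^{p/2}$ then bounds the $L^p$ norm of $\|T_SG^{-1}\zeta\|_F$ by $p\sqrt{2h(S)}$. Markov's inequality and $1+e\sqrt2\,p\le5p$ finish the proof. ∎

**Lemma 8 (Reweighting).** *Let $Q$ be a finitely supported random positive semidefinite operator on a $K$-dimensional Euclidean space. Let $Q_1,\dots,Q_m$ be independent copies of it, let $R\succ0$, and let $0<b\le1$. There is a weight $\omega=\omega(Q)\in[0,1]$ with $\mathbb E(1-\omega)\le bK$ such that, with probability at least $1-Ke^{-mb/16}$,*

$$
R+\sum_{i=1}^mQ_i\succeq\frac m2\,\mathbb E[\omega Q].
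$$

*Proof.* The continuous map

$$
V\mapsto\frac Rm+\mathbb E\,\frac{Q}{1+b\operatorname{tr}(V^{-1}Q)}
$$

sends the compact convex set $\{R/m\preceq V\preceq R/m+\mathbb EQ\}$ into itself. By Brouwer's theorem, it has a fixed point $V$. Set $\omega=1/(1+b\operatorname{tr}(V^{-1}Q))$. Then

$$
\mathbb E(1-\omega)=b\operatorname{tr}\big(V^{-1}\mathbb E[\omega Q]\big)\le bK .
$$

The operators $V^{-1/2}(R/m+\omega(Q_i)Q_i)V^{-1/2}$ are independent and positive semidefinite. They have mean $I$ and norm at most $1+1/b\le2/b$.

The matrix Chernoff inequality [27] implies that a sum of $m$ independent positive semidefinite operators with mean $I$ and norm at most $a$ has smallest eigenvalue below $m/2$ with probability at most $Ke^{-m/(8a)}$. Take $a=2/b$. Outside this event,

$$
R+\sum_iQ_i\succeq\frac m2V\succeq\frac m2\,\mathbb E[\omega Q]. \qquad∎
$$

### A.5 Proof of Theorem 4

*Proof of Theorem 4.* If $n$ is too small for the stages used below to be defined, then (3) is trivial and we return $I$.

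If $\log\kappa\le d$, run the refinement with $W=\kappa I$ and $r=\kappa^2$. Theorem 3 with $\beta=0$ gives (3).

Otherwise, run inflated EM on half of the records. Then run the refinement on the other half, with $W=5D\hat A$ and $r=10D$. By Theorem 2, except with probability $O(1/n)$, this $W$ is an envelope with $\beta\le CD^3\log(nD)/n$. Theorem 3 again gives (3).

It remains to count operations. Theorem 2 bounds the cost of inflated EM. Each round of the refinement requires linear algebra in dimension $K$ for at most $n$ patterns. Matrix square roots are not needed, because $\langle A,Q_{j,S}A\rangle=\operatorname{tr}\big((W^{j-1}(S)^{-1}A_S)^2\big)$, and likewise for $R$.

In the last round, the set $\mathcal C$ has diameter at most $2\kappa\sqrt D$. Within the hyperplane $A_{00}=1$, it contains the Frobenius ball of radius $1/2$ around $I$. Except with probability $O(1/n)$, the matrix $W$ and all weights are $\succeq\kappa^{-1}I$, and $\sum_i\|z_i\|^2\le4nD\kappa$. The coefficients of the convex quadratic $L_{J+1}$ are then bounded by $\operatorname{poly}(n,D,\kappa)$. The ellipsoid method therefore finds a feasible point within $1$ of the minimum in $\operatorname{poly}(n,D,\log\kappa)$ operations.

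Finally, any run that encounters a singular matrix or exceeds this polynomial budget is stopped and returns $I$. This adds $O(1/n)$ to the expected error. ∎
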